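# Exact Hypergraph Symmetry Breaking with O(log log N) Added Hyperedges

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Weisfeiler-Lehman-1 (GWL-1) algorithm bounds the expressive power of many hypergraph neural networks. It can give equal values to nodes that no automorphism exchanges. Zhang, Xin and Dey proposed adding hyperedges to remove these false symmetries. On $n$ nodes, $\lceil\log_2 n\rceil$ labelled hyperedges always suffice, since they can spell out node identifiers. We prove that $O(\log\log N)$ labelled hyperedges suffice for every hypergraph, of any rank, with $N$ nodes and hyperedges in total. A randomized polynomial time algorithm finds them with probability at least $1-1/n$. GWL-1, run to convergence, then computes exactly the orbits of the augmented hypergraph, and continues to do so under any further node labels. Labelling the nodes of a candidate hyperedge gives a representation that is invariant in distribution and, when the preprocessing succeeds, determines the hypergraph and the candidate up to isomorphism. Independent uniformly random hyperedges need $\Omega(\log n)$ for this guarantee.

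## 1 Introduction

Consider a network made of one hexagon and two triangles. GWL-1 gives all twelve nodes the same value, although the network has two orbits. A link predictor built on these values must treat a chord of the hexagon like a link between the triangles.

Zhang, Xin and Dey (2024) address such false symmetries by covering connected sets of equal-valued nodes with new hyperedges. They show that this can strictly increase expressivity. This raises the question: *how many hyperedges must be added before no false symmetry is left?*

Node identifiers give the bound $\lceil\log_2 n\rceil$. With fewer hyperedges, many nodes remain alike, and one has to show that every remaining likeness comes from an automorphism. Hypergraphs add a difficulty here. In a graph, a stable partition whose classes have size at most two always defines an automorphism. This fails for hyperedges of size three.

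**Contributions.** For hypergraphs with $n$ nodes, $m$ hyperedges and $N=n+m$, we:

- **Prove a locality theorem for GWL-1.** Add $O(\log\log N)$ random labelled hyperedges. With probability at least $1-1/n$, every remaining equivalence of two nodes has an algebraic witness on $O(\log n)$ nodes (Theorem 4.2).
- **Give a preprocessing algorithm that makes GWL-1 exact.** It runs in polynomial time, adds $O(\log\log N)$ labelled hyperedges, and succeeds with probability at least $1-1/n$ (Theorem 5.3).
- **Compare GWL-1 with true symmetry breaking.** Making all GWL-1 values distinct costs only $O(\log\log N)$ more labelled hyperedges than destroying all automorphisms (Corollary 5.4).
- **Obtain a most expressive random representation for higher order link prediction.** One successful preprocessing serves all candidate hyperedges, whose nodes are labelled at query time (Theorem 5.5).
- **Prove two lower bounds.** Independent uniformly random hyperedges need $\Omega(\log n)$ (Proposition 4.3). The normal form that our algorithm produces needs $\log\log n-O(1)$ (Proposition 5.6).

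All proofs are in the Appendix.

## 2 Background

Logarithms are to base two, and $[c]=\{1,\dots,c\}$.

### 2.1 Hypergraphs and Partitions

A hypergraph $\mathcal H=(V,E)$ has $n\ge2$ nodes and a multiset $E$ of $m\ge1$ nonempty hyperedges. Its *rank* $\rho$ is the largest size of a hyperedge. Throughout,
$$r=\max\{2,\min\{\rho,\lceil\log 2m\rceil\}\},\qquad s=2\lceil\log n\rceil .$$
Both are $O(\log N)$.

The *support* of a partition $\pi$ of $V$ is the union of its classes of size at least two. The partition is *discrete* if its support is empty. For $Y\subseteq V$, the partition $\pi-Y$ is obtained by making each node of $Y$ a singleton. A partition *refines* a colouring if its classes are monochromatic. A family of partitions is *pair-disjoint* if no two distinct nodes are equivalent in more than one member.

### 2.2 Generalized Weisfeiler-Lehman-1

Given a node colouring $\chi$, GWL-1 starts from $h^0_v=\chi(v)$ and a constant $f_e^0$, and computes
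$$f_e^{i+1}=\big(f_e^i,\{\!\{h_v^i:v\in e\}\!\}\big),\qquad h_v^{i+1}=\big(h_v^i,\{\!\{f_e^{i+1}:e\ni v\}\!\}\big).$$
The *value* of $v$ is the sequence $(h_v^i)_{i\ge0}$. The *output* is the multiset of node values.

The *type* of a hyperedge under $\pi$ lists the sizes of its intersections with the classes. We call $\pi$ *stable* if equivalent nodes lie in equally many hyperedges of each type. It is standard that the GWL-1 classes form the coarsest stable partition refining $\chi$. The orbits of any group of automorphisms form a stable partition.

Added hyperedges are *labelled*: the $j$th has initial value $j$. Adding $t$ of them is equivalent to colouring each node by its membership vector in $\{0,1\}^t$. We use the two descriptions interchangeably.

### 2.3 Invariance and Expressivity

We call $(\mathcal H,\chi)$ *exact* if, for every colouring $\psi$ at least as fine as $\chi$, the GWL-1 classes of $(\mathcal H,\psi)$ are the orbits of $\mathrm{Aut}(\mathcal H,\psi)$. In particular, nodes with equal values are then isomorphic in $\mathcal H$.

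A representation of node sets is *most expressive* if it is equal on isomorphic sets and different on all others. Ours is random. Isomorphic inputs will have the same law, and successful runs on non-isomorphic inputs will never agree.

## 3 Related Work and Existing Issues

Huang and Yang (2021) introduced GWL-1 as a bound on hypergraph message passing. Zhang, Xin and Dey (2024) supply the idea of breaking its false symmetries with added hyperedges. Aivasiliotis et al. (2026) and Jiang et al. (2026) study hierarchies of stronger tests. We keep GWL-1 and change only its input.

Random node features increase expressivity (Sato et al., 2021; Abboud et al., 2021; Nerem et al., 2026). The universality theorem of Abboud et al. uses the features as identifiers, which takes $\Omega(\log n)$ bits per node. Individualization schemes (Pellizzoni et al., 2024) label nodes one at a time. Even asymmetric graphs can require linearly many such steps (Neuen and Schweitzer, 2018). Anastos, Kwan and Moore (2025) make colour refinement discrete by flipping $O(n\log n)$ random edges. We know of no published bound of $o(\log n)$ label bits for arbitrary hypergraphs, even asymmetric ones of rank three.

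Exactness is the property that every stable partition is an orbit partition. For graphs it was studied by Godsil (1997) and Arvind et al. (2017). The least number of colours that destroys all automorphisms is the distinguishing number of Albertson and Collins (1996).

Several ideas in our proofs have earlier sources:

- Viewing partitions as invariant subspaces comes from network dynamics (Stewart et al., 2003).
- The descent through varieties in Theorem 4.2 is in the style of zero estimates (Masser and Wüstholz, 1981).
- Lemma A.2 was suggested by Bochert's argument on permutations with overlapping supports (Dixon and Mortimer, 1996, §3.3).
- Labelling a query follows Zhang et al. (2021), and the last step of Theorem 5.5 follows Tinhofer (1991).

## 4 A Characterization of GWL-1 under Random Augmentation

Let $d(T)$ be the number of hyperedges containing $T$. Define the multilinear polynomial
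$$P(x)=\sum_{T\subseteq V,\ |T|\le r}d(T)\prod_{v\in T}x_v .$$
Let $\Delta_\pi\subseteq\mathbb C^V$ be the space of vectors that are constant on each class of $\pi$. We call $\pi$ *equitable* if
$$\partial_uP=\partial_vP\ \text{ on }\Delta_\pi\qquad\text{whenever $u,v$ are equivalent in }\pi .$$

**Proposition 4.1.**

1. Two hypergraphs on $V$ with the same $m$, $\rho$ and $P$ are equal. In particular, the permutations preserving $P$ are the automorphisms of $\mathcal H$.
2. Every stable partition is equitable.
3. Every partition has a coarsest equitable refinement, computable in polynomial time.

Thus a polynomial of logarithmic degree is enough to study hyperedges of any size.

Call a colouring *local* if the following holds. For every equitable $\pi$ refining it and every pair $u,v$ equivalent in $\pi$, some equitable refinement of $\pi$ with support of size at most $s$ keeps $u,v$ equivalent.

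**Theorem 4.2 (Locality).** A uniformly random colouring with $4r^2s$ colours is local with probability at least $1-1/n$.

The idea is that one equivalence forces a sequence of polynomial equations on the colouring. Either the sequence stops early, at a small equitable partition, or the colouring lies on a variety that contains few grid points.

### 4.1 A Limitation of Independent Augmentation

Random hyperedges leave some small false symmetries in place.

**Proposition 4.3.** For $n=9a$ with $a\ge2$, there are two non-isomorphic graphs on $n$ nodes with the following property. After $t\ge1$ independent uniformly random labelled hyperedges are added, the laws of their GWL-1 outputs have total variation distance $O(8^t/\sqrt n)$.

Separating these graphs with constant advantage in one run requires $t\ge\frac16\log n-O(1)$. Our method therefore follows the random hyperedges with chosen ones.

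## 5 Method

Our goal is the following normal form.

**Definition 5.1.** $(\mathcal H,\chi)$ is in *array form* if $V$ can be arranged into disjoint rectangular arrays, possibly of size $1\times1$, such that:

1. Permuting the rows of one array, and fixing all other nodes, is an automorphism of $(\mathcal H,\chi)$.
2. Every stable partition refining $\chi$ arises by dividing the rows of each array into groups and intersecting the groups with the columns.

Array form implies exactness. For a finer colouring $\psi$, the GWL-1 partition has the shape in (2). The row permutations within its groups preserve $\psi$ and are transitive on each class.

A non-discrete equitable partition is *critical* if all its non-discrete equitable refinements have the same support as it. A *matching* $Y\leftrightarrow Z$ is a partition whose nontrivial classes pair off two disjoint sets $Y,Z$. Put
$$L=(rs)^2,\qquad q=32r^2s^3 .$$
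A set $Y$ is a *row* if there are $L+2$ critical matchings $Y\leftrightarrow Z_b$, with supports of size at most $s$ and with pairwise disjoint sets $Z_b$.

**Lemma 5.2.** Suppose $q^2$ pair-disjoint critical partitions have supports of size at most $s$, and all these supports contain a common node. Then one can find a row inside one of the supports in polynomial time.

**Algorithm 1: Exact Symmetry Breaking**

1. Number the nodes uniformly at random, and use this numbering to break all ties. Draw $\chi_1:V\to[4r^2s]$ uniformly. Set $U\gets V$ and $\mathcal G\gets\emptyset$.
2. Greedily choose $\chi_2:V\to[q^2s]$. Make it injective on each row found so far, and let it separate any two nodes that are equivalent in a member of $\mathcal G$.
3. Look for a critical partition $\pi$ that refines $(\chi_1,\chi_2)$ and has support in $U$. If there is none, go to step 5. If the one found has support larger than $s$, report failure.
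4. Add $\pi$ to $\mathcal G$. If some node now lies in the supports of $q^2$ members, find a row $Y$ by Lemma 5.2 and set $U\gets U\setminus Y$, $\mathcal G\gets\emptyset$. Return to step 2.
5. Compute the arrays of $(\mathcal H,(\chi_1,\chi_2))$ and number the rows of each. Let $\chi_3=i$ on row $i$ for $i\le r$, and $\chi_3=0$ on the other rows. Return $\chi=(\chi_1,\chi_2,\chi_3)$.

We call a run *successful* if $\chi_1$ is local.

### 5.1 Algorithm Guarantees

**Theorem 5.3 (Exactness).** On every hypergraph, Algorithm 1 runs in polynomial time and is successful with probability at least $1-1/n$. After a successful run, $(\mathcal H,\chi)$ is in array form, and hence exact. The colouring $\chi$ corresponds to at most
$$\lceil 7\log r+8\log s+13\rceil=O(\log\log N)$$
labelled hyperedges.

Exactness survives further labels, so we may also add hyperedges that destroy all automorphisms. This gives the following.

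**Corollary 5.4.** Let $a(\mathcal H)$ be the least number of labelled hyperedges whose addition leaves no nontrivial automorphism. Let $g(\mathcal H)$ be the least number whose addition makes all GWL-1 values distinct. Then
$$a(\mathcal H)\le g(\mathcal H)\le a(\mathcal H)+O(\log\log N).$$

**Prediction Guarantees.** Run Algorithm 1 once. Given a candidate hyperedge $S$, label its nodes $1,\dots,|S|$ in uniformly random order. Let $h(S,\mathcal H)$ be the GWL-1 output for $\chi$ together with these labels.

**Theorem 5.5 (Invariance and Expressivity).** The law of $h(S,\mathcal H)$ depends only on the isomorphism class of $(\mathcal H,S)$. If successful runs give $h(S,\mathcal H)=h(S',\mathcal H')$, then some isomorphism $\mathcal H\to\mathcal H'$ maps $S$ to $S'$.

Consequently, every isomorphism invariant hyperlink predictor agrees with a fixed function of $h(S,\mathcal H)$, on all candidates at once, with probability at least $1-1/n$.

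For array form, the bound of Theorem 5.3 is optimal up to a constant factor.

**Proposition 5.6.** There are arbitrarily large forests that need $\log\log n-O(1)$ labelled hyperedges to reach array form.

## 6 Discussion

The bound improves on node identifiers whenever $\rho=n^{o(1)}$ or $m=2^{n^{o(1)}}$. The improvement is exponential when $m$ is polynomial in $n$. The result is asymptotic: the constants are large, the preprocessing is not linear time, and GWL-1 must run to convergence.

A single run may also destroy true automorphisms. This is why the invariance in Theorem 5.5 is stated in distribution.

Proposition 5.6 concerns array form. We do not know whether a constant number of hyperedges achieves exactness alone on all hypergraphs.

## 7 Conclusion

Adding $O(\log\log N)$ labelled hyperedges removes every false symmetry of GWL-1 on every hypergraph. Random hyperedges make all symmetries local. Many pair-disjoint critical partitions through one node force true automorphisms, so a sparse set of colour constraints removes the false ones.

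# Appendix

## A Proofs

### A.1 Properties of GWL-1

**Proof of Proposition 4.1.**

*(1)* Let $\delta$ be the difference of the two multiplicity functions, and suppose $\delta\neq0$. We have $\sum_{e\supseteq T}\delta(e)=0$ whenever $|T|\le r$. If $r\ge\rho$, taking $T$ maximal with $\delta(T)\ne0$ gives a contradiction.

Otherwise $r\ge\log 2m$. Start with the at most $2m$ sets on which $\delta\ne0$. While two or more remain, choose a node on which they disagree and keep the smaller side. This gives sets $A\subseteq T$ with $|T|\le r$ such that exactly one $e$ with $\delta(e)\ne0$ has $e\cap T=A$. But inclusion-exclusion gives
$$\sum_{e:\,e\cap T=A}\delta(e)=\sum_{A\subseteq B\subseteq T}(-1)^{|B\setminus A|}\sum_{e\supseteq B}\delta(e)=0,$$
a contradiction.

*(2)* The polynomial $\partial_uP$ is the part of degree less than $r$ of
$$\sum_{e\ni u}\ \prod_{w\in e\setminus\{u\}}(1+x_w).$$
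On $\Delta_\pi$, this depends only on the class of $u$ and the types of the hyperedges containing $u$.

*(3)* Split each class according to the restriction of $\partial_uP$ to $\Delta_\pi$, and repeat until nothing changes. An equitable refinement $\kappa$ of $\pi$ has $\Delta_\kappa\supseteq\Delta_\pi$, so it also refines the split partition. The result is therefore the coarsest one.

Each comparison asks whether a signed sum of at most $2m$ products $\prod_C(1+\xi_C)^{a_C}$ vanishes in degrees below $r$. Here $C$ runs over the classes. We test this by computing the sum of squares of those coefficients. The inner product of two truncated products is the sum of the first $r$ coefficients of the univariate polynomial $\prod_C\sum_j\binom{a_C}{j}\binom{a'_C}{j}z^j$, which takes polynomial time. ∎

For a univariate polynomial $g$, write $g(x)=(g(x_1),\dots,g(x_d))$.

**Lemma A.1.** Let $X\subseteq\mathbb C^d$ be an irreducible variety of codimension $j$ on which no two coordinates agree identically. Let $Q\ne0$ have degree at most $r$. Then for some $g$ of degree at most $D=rj+1$, the polynomial $Q(g(x))$ does not vanish identically on $X$.

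*Proof.* Suppose not. Replace $Q$ by a nonzero polynomial of least degree such that $Q(g(x))=0$ for all $x\in X$ and all $g$ of degree at most $D$. Let $I=\{i:\partial_iQ\ne0\}$. By minimality, no $\partial_iQ$ with $i\in I$ has this vanishing property.

Since $X$ is irreducible, we can choose a smooth point $x\in X$ with distinct coordinates such that, for every $i\in I$, $\partial_iQ(g(x))$ is a nonzero polynomial in the coefficients of $g$. If $|I|\le D$, interpolation lets $(g(x_i))_{i\in I}$ take any value, which forces $Q=0$. So $|I|>D$.

For every $g$, the gradient of $Q\circ g$ at $x$ annihilates the tangent space of $X$. It therefore lies in a fixed space of dimension $j$. Its entries are
$$F_i(g)=g'(x_i)\,\partial_iQ(g(x)).$$
Hence the $F_i$, as polynomials in the coefficients of $g$, span a space of dimension at most $j$. Each has degree at most $r$.

Choose $D$ indices in $I$. The corresponding linear forms $\ell_i(g)=g'(x_i)$ are independent, again by interpolation. Extend them to a coordinate system and fix a monomial order. The nonzero elements of the span have at most $j$ different leading monomials, which together involve at most $rj$ variables. But each of the $D$ variables $\ell_i$ divides the leading monomial of $F_i\neq0$. So $D\le rj$, a contradiction. ∎

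We use Bézout's inequality (Heintz, 1983) in the following form. Let $X$ be irreducible, and let the polynomial $f$ not vanish identically on $X$. Then the components of $X\cap\{f=0\}$ have dimension $\dim X-1$, and their degrees sum to at most $\deg X\cdot\deg f$.

Slicing by the $c$ values of a nonconstant coordinate, and using induction on the dimension, gives
$$|X\cap[c]^V|\le\deg X\cdot c^{\dim X}.\tag{1}$$

**Proof of Theorem 4.2.** Put $k=s/2$ and $c=8r^2k$.

*1. A tree of varieties.* Fix $u\ne v$. We build a tree of irreducible varieties, independent of the colouring, with root $\{x_u=x_v\}$. For a variety $X$ in the tree, let $\kappa(X)$ be the partition that joins the coordinates agreeing identically on $X$. Thus $X\subseteq\Delta_{\kappa(X)}$, and $\kappa(X)$ joins $u,v$.

Let $X$ have codimension $j$. Stop if $j=k+1$ or if $\kappa(X)$ is equitable. Otherwise, some pair $a,b$ equivalent in $\kappa(X)$ has $Q=\partial_aP-\partial_bP\neq0$ on $\Delta_{\kappa(X)}$. Inside this space, $X$ has codimension at most $j-1$. Lemma A.1 gives $g$ of degree at most $rj$ such that $f(x)=Q(g(x))$ does not vanish identically on $X$.

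The children of $X$ are the components of $X\cap\{f=0\}$. Since $\deg f\le r^2j$, the varieties of codimension $k+1$ in the tree have total degree at most $(r^2k)^k$.

*2. Following an equitable partition.* Let $\pi$ be equitable with $\Delta_\pi\subseteq X$. Then $\kappa(X)$ refines $\pi$. If the construction does not stop at $X$, it follows that $Q$ vanishes on $\Delta_\pi$. The map $g$ sends $\Delta_\pi$ into itself, so $f$ vanishes there too. Being irreducible, $\Delta_\pi$ lies in a child of $X$.

Thus, if $\pi$ joins $u,v$, the space $\Delta_\pi$ lies in some $X$ at which the construction stops.

*3. The random colouring.* View the colouring as a point of $[c]^V$. By (1), the probability that it lies on a variety of codimension $k+1$ in any of the $\binom n2$ trees is at most
$$n^2(r^2k/c)^k=n^28^{-k}\le1/n .$$

Suppose it lies on none, and let an equitable $\pi$ refine it and join $u,v$. The colouring is a point of $\Delta_\pi$, so the variety $X$ from step 2 has codimension at most $k$. Then $\kappa(X)$ is equitable, refines $\pi$, and joins $u,v$. The space $\Delta_{\kappa(X)}\supseteq X$ has codimension at most $k$, so the support of $\kappa(X)$ has size at most $2k=s$. ∎

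**Proof of Proposition 4.3.** Take $a$ triangles with $a$ hexagons, and $a+2$ triangles with $a-1$ hexagons. Call a cycle *marked* if it meets an added hyperedge. All nodes on unmarked cycles have the same value. So, given the numbers of marked triangles and marked hexagons, the output has the same law in both graphs.

These two numbers are independent binomials with success probabilities $1-2^{-3t}$ and $1-2^{-6t}$. By unimodality, one extra trial changes a binomial law in total variation by at most its largest atom. Here that atom is $O(2^{3t}/\sqrt a)$. The two graphs differ by three trials. ∎

### A.2 From Equitable Partitions to Automorphisms

**Lemma A.2.** Let $\mathcal G$ be a pair-disjoint family of equitable partitions, and let $\pi$ be equitable. Assume all supports have size at most $s$. Let $Y\subseteq V$.

Suppose that for every $y\in Y$, and all distinct $z,z'\notin Y$ equivalent in $\pi$, at least $L$ members of $\mathcal G$ have $y$ in their support but neither $z$ nor $z'$. Then $\pi-Y$ is equitable.

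*Proof.* Let $A$ be the support of $\pi$. We may assume $Y\subseteq A$. Fix $z,z'$ as in the statement. The polynomial $Q=\partial_zP-\partial_{z'}P$ is multilinear of degree less than $r$, and we must show that it vanishes on $\Delta_{\pi-Y}$.

That space is spanned by $\Delta_\pi$ and the coordinate directions of $Y$. By Taylor expansion, it suffices to show that $\partial_TQ=0$ on $\Delta_\pi$ for all $T\subseteq Y$, where $\partial_T=\prod_{t\in T}\partial_t$. We use induction on $|T|$. The case $T=\emptyset$ holds because $\pi$ is equitable.

*1. Choosing partitions.* Fix $y\in T$. Among the $L$ members given by the hypothesis, choose $\beta_1,\dots,\beta_r$ so that $\beta_i$ has no equivalent pair inside
$$A_i=A\cup\operatorname{supp}\beta_1\cup\dots\cup\operatorname{supp}\beta_{i-1}.$$
This is possible because $|A_i|\le rs$, and each pair in $A_i$ excludes at most one member.

*2. Vanishing on an intersection.* Let $\beta$ be one of the $\beta_i$, and let $y'\ne y$ be equivalent to $y$ in $\beta$. Then $y'\notin A$. We have $\partial_yP=\partial_{y'}P$ on $\Delta_\beta$. Since $z,z'$ are singletons of $\beta$, we may differentiate in their directions and obtain
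$$\partial_yQ-\partial_{y'}Q=0\quad\text{on }\Delta_\beta.$$

For $t\in T\setminus\{y\}$, let $D_t$ be the sum of $\partial_w$ over the $\beta$-class of $t$. This is a derivative along $\Delta_\beta$, and $t$ is the only node of that class in $A$. Apply all the $D_t$ to the last identity and expand.

One term is $\partial_TQ$. Up to sign, every other term is some $\partial_{T'}Q$ with $T'\subsetneq T$, further differentiated in nodes outside $A$. Those directions lie in $\Delta_\pi$, so these terms vanish on $\Delta_\pi$ by induction. Hence $\partial_TQ=0$ on $\Delta_\pi\cap\Delta_\beta$.

*3. Counting degrees.* The annihilator of $\Delta_{\beta_i}$ consists of the vectors with zero sum on each class. No nonzero such vector is supported in $A_i$. So the annihilators of $\Delta_\pi,\Delta_{\beta_1},\dots,\Delta_{\beta_r}$ form a direct sum.

We can therefore choose linear coordinates on $\Delta_\pi$ with $r$ disjoint blocks, where the vanishing of block $i$ defines $\Delta_\pi\cap\Delta_{\beta_i}$. By step 2, every monomial of $\partial_TQ|_{\Delta_\pi}$ contains a variable from each block. Its degree is less than $r$, so it is zero. ∎

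**Lemma A.3.** Let $Z_0,\dots,Z_K$ be disjoint, with $K\ge r+1$. Suppose each $Z_0\leftrightarrow Z_b$, $1\le b\le K$, is an equitable matching, and identify the sets through these matchings. Then every permutation of the sets $Z_b$, fixing all other nodes, is an automorphism.

*Proof.* We show that the coefficients of $P$ are invariant, by downward induction on the number $t$ of sets $Z_b$ that a monomial meets. For $t>r$ all coefficients are zero, and for $t=0$ there is nothing to prove.

Take a monomial that meets $t$ sets, meets $Z_0$ in $A\ne\emptyset$, and misses $Z_b$. Keep its part outside $Z_0\cup Z_b$ fixed. Let $p(B,C)$ be the coefficient of the monomial with part $B$ in $Z_0$ and part $C$ in $Z_b$.

Fix $a\in A$. The derivatives of $P$ at the two copies of $a$ agree when the variables of $Z_0$ and $Z_b$ are identified. Comparing the coefficients of the fixed part times $\prod_{w\in A\setminus\{a\}}x_w$ gives
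$$\sum_{a\in B\subseteq A}p(B,A\setminus B)=\sum_{a\in B\subseteq A}p(A\setminus B,B).$$
The terms with $B\ne A$ meet $t+1$ sets, so they cancel by induction. Thus $p(A,\emptyset)=p(\emptyset,A)$.

We may therefore move a part from $Z_0$ to an unoccupied set, or back when $Z_0$ is unoccupied, without changing the coefficient. First empty $Z_0$. Any part can then be moved through $Z_0$ to any unoccupied set. Since $t<K$, one of $Z_1,\dots,Z_K$ is always unoccupied, so these moves reach every placement of the $t$ parts. Proposition 4.1(1) finishes the proof. ∎

**Proof of Lemma 5.2.** Let $w(u)$ count the members whose support contains $u$, so $\sum_uw(u)\le sq^2$. Call $u$ *heavy* if $w(u)>sq$. There are fewer than $q$ heavy nodes. By pair-disjointness, fewer than $q^2/2$ members join two heavy nodes.

List the weights as $q^2=w_1\ge w_2\ge\cdots$, padded with zeros. We have $w_{2s}\le q^2/2$ and $q\ge8s^2$. So there is a first index $j<2s$ with $w_j-w_{j+1}\ge2sq$, and it satisfies $w_j\ge q^2-4s^2q$. Let $Y$ consist of the first $j$ nodes. They are all heavy.

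At most $8s^3q\le q^2/4$ supports miss a node of $Y$. Hence at least $q^2/4$ members $\pi$ contain $Y$ in their support and join no two heavy nodes.

Fix such a $\pi$. Let $y\in Y$, and let distinct $z,z'\notin Y$ be equivalent in $\pi$. One of $z,z'$ is not heavy. So the number of supports containing $y$ but neither $z$ nor $z'$ is at least
$$w_j-w_{j+1}-sq\ge sq\ge L.$$
By Lemma A.2, $\pi-Y$ is equitable, and by criticality it is discrete. Each class of $\pi$ thus has at most one node outside $Y$ and at most one in $Y$. So $\pi$ is a matching $Y\leftrightarrow Z_\pi$.

By pair-disjointness, a node lies in at most $|Y|\le s$ of the sets $Z_\pi$. A greedy choice gives at least $q^2/(4s^2)\ge L+2$ disjoint ones. Hence $Y$ is a row, and it was found by sorting the weights. ∎

**Lemma A.4.** Let $Y$ be a row.

1. If $\pi$ is equitable with support of size at most $s$, then $\pi-Y$ is equitable.
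2. Any other row is disjoint from $Y$.
3. Let $\pi$ be critical with support of size at most $s$. Suppose its support meets $Y$ and it joins no two nodes of $Y$. Then $\pi$ matches $Y$ with another row, and exchanging the matched nodes is an automorphism.

*Proof.* Let $\sigma_b:Y\leftrightarrow Z_b$ be the $L+2$ matchings in the definition of a row. By Lemma A.3 they define automorphisms, which we also denote by $\sigma_b$.

*(1)* Apply Lemma A.2 to the family $\{\sigma_b\}$. Two nodes outside $Y$ exclude at most two members.

*(2)* Suppose a row $Y'$ meets $Y$. Since $L+2>|Y|$, one of the defining matchings $\sigma':Y'\leftrightarrow Z'$ has $Z'\cap Y=\emptyset$. By (1) and criticality, $\sigma'-Y$ is discrete. So $Y'\subseteq Y$, and by symmetry $Y'=Y$.

*(3)* By (1) and criticality, $\pi-Y$ is discrete. So $\pi$ is a matching $Y'\leftrightarrow Z$ with $\emptyset\neq Y'\subseteq Y$ and $Z\cap Y=\emptyset$.

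At least $L+2-s\ge r$ of the sets $Z_b$ avoid $Z$. For these $b$, the image of $\pi$ under $\sigma_b$ is an equitable matching $\sigma_b(Y')\leftrightarrow Z$. Apply Lemma A.3 with $Z_0=Z$ to these matchings and $\pi$. It shows that both the exchange of $Y'$ with $Z$ and the exchange of $Y'$ with $\sigma_b(Y')$ are automorphisms.

The orbit partition of the second exchange is equitable and refines the critical matching $\sigma_b$. Hence $Y'=Y$. Finally, $Z$ is the image of a row under an automorphism, so it is a row. ∎

### A.3 Algorithm Guarantees

**Proof of Theorem 5.3.** The success probability is given by Theorem 4.2. The number of colours is $4r^2s\cdot q^2s\cdot(r+1)\le2^{13}r^7s^8$.

*1. The loop.* At step 2, each node lies in fewer than $q^2$ supports of $\mathcal G$, and these supports avoid the rows found so far. Each node must therefore differ from fewer than $q^2s$ others, so the greedy colouring exists. The partition found in step 3 refines $\chi_2$, so $\mathcal G$ stays pair-disjoint. Between resets there are at most $nq^2$ additions, and each reset shrinks $U$.

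To perform step 3, make the nodes outside $U$ singletons and compute the coarsest equitable refinement of the resulting colour partition. If it is discrete, no critical partition of the required kind exists. Otherwise, try making a support node a singleton and refining again, and keep the result whenever it is not discrete. When no such move remains, the partition is critical. By Proposition 4.1(3), the whole loop takes polynomial time.

*2. The remaining critical partitions.* From now on assume $\chi_1$ is local. Every critical partition refining $\chi_1$ then has support of size at most $s$, so failure is never reported. Let $\psi=(\chi_1,\chi_2)$ at the end of the loop.

A *row swap* is a matching between two rows, each injectively coloured by $\psi$, whose exchange is an automorphism of $(\mathcal H,\psi)$. Every critical partition refining $\psi$ has support meeting a row found by the algorithm. That row is injectively coloured, so by Lemma A.4(3) the partition is a row swap.

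*3. The arrays.* Rows are disjoint by Lemma A.4(2). A swap between two given rows is determined by the colours. If $Y$ can be swapped with two different rows $Z,Z'$, conjugation shows that $Z$ can be swapped with $Z'$.

Make each maximal set of two or more mutually swappable rows into an array, with columns given by $\psi$. Make every other node a $1\times1$ array. Condition (1) of array form holds.

*4. All equitable partitions.* We show, by induction on the size of the support, that every equitable $\pi$ refining $\psi$ is generated by row swaps as an equivalence relation.

If $\pi$ is not discrete, choose a non-discrete equitable refinement with smallest support. It is critical, so it is a row swap $Y\leftrightarrow Z$.

We claim that $\pi-Y$ is equitable. Let $z,z'\notin Y$ be equivalent in $\pi$. Locality gives an equitable refinement $\kappa$ of $\pi$ that joins them and has support of size at most $s$. By Lemma A.4(1), $\partial_zP=\partial_{z'}P$ on $\Delta_{\kappa-Y}$. This space contains $\Delta_{\pi-Y}$, which proves the claim.

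Now $\pi$ is generated by $\pi-Y$ and the swap, so the induction is complete. With Proposition 4.1(2), this gives condition (2) of array form.

*5. The last step.* The columns are the GWL-1 classes of $\psi$. No row swap has support inside $U$, since it would have a critical refinement there. So in each array, all rows but at most one were found by the algorithm. The remaining row consists of the remaining nodes of the same columns. The arrays can thus be computed in polynomial time. In an unsuccessful run we abort if this procedure fails.

Finally, $\chi_3$ is constant on each row. Adding it only splits arrays into smaller arrays, and so preserves array form. ∎

**Proof of Theorem 5.5.** The random numbering in step 1 makes the algorithm equivariant in law. This gives invariance.

For expressivity we use the following fact, which is immediate by induction on the iteration. If part of the initial label is forgotten, the new GWL-1 value of a node is a function of its old value, and the function is the same for all hypergraphs.

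*1. Matching the columns.* Equal outputs give equal $n$, $m$ and $\rho$, and hence equal $r$. Forget $\chi_3$ and the query labels. The remaining values match the columns computed in step 5 for $\mathcal H$ with those for $\mathcal H'$, preserving lengths and colours.

Let $\varphi$ send the node in row $i$ of each column to the node in row $i$ of the matched column. It preserves $\chi$.

*2. The map is an isomorphism.* Call a node *exposed* if its row number is at most $r$. With $\chi_3$ restored, an exposed node $u$ is the only node of $\mathcal H$ with its value, and $\varphi(u)$ is the only such node of $\mathcal H'$. The value of $u$ lists the values of the nodes in each hyperedge containing $u$. So $d(T)=d'(\varphi T)$ for every set $T$ of exposed nodes.

Now let $T$ be any set of at most $r$ nodes. For each length $\ell$, consider the row numbers that $T$ uses in columns of length $\ell$. Choose a permutation of $[\ell]$ that moves them into $[r]$, and apply it to every array with $\ell$ rows in both hypergraphs.

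This gives automorphisms of $\mathcal H$ and $\mathcal H'$ that correspond under $\varphi$ and move $T$ to exposed nodes. Hence $d(T)=d'(\varphi T)$. By Proposition 4.1(1), $\varphi$ is an isomorphism.

*3. The query.* We may now assume $(\mathcal H,\chi)=(\mathcal H',\chi')$. Let $u_i$ and $u_i'$ be the query nodes labelled $i$, and suppose $u_j=u'_j$ for all $j<i$.

The nodes $u_i,u_i'$ have equal values in their respective runs. Forget all query labels from $i$ on. The two runs become the same run, and $u_i,u'_i$ have equal values in it. By exactness, an automorphism of $(\mathcal H,\chi)$ fixes $u_1,\dots,u_{i-1}$ and sends $u_i'$ to $u_i$. Apply it to the second query and continue. At the end $S'$ has been mapped to $S$. ∎

**Proof of Proposition 5.6.** For $c\ge2$, take $c4^c+1$ disjoint stars with $c+1$ leaves each. Then $n=2^{O(c)}$.

With at most $c$ colours, there are at most $c\binom{2c}{c+1}\le c4^c$ isomorphism types of coloured star. So two stars are coloured alike. The first has two leaves of the same colour. The partition joining only these two leaves is stable, so in array form they lie in an array with one column.

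This column is a GWL-1 class, so it also contains a leaf of the second star. Condition (1) would make the transposition of two leaves from different stars an automorphism, which it is not. Array form therefore needs more than $c=\Omega(\log n)$ colours. ∎
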